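# Exact Competitive Ratios for a UAV Hitching Rides Online on Slower Trucks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that recharges slowly can shorten a trip by riding on trucks. Li, Li, Duan and Lee posed an online version of this problem on a line. Each truck announces its trip a time $\Delta$ before departure, and the UAV must accept or reject it at once. We determine the optimal competitive ratio when trucks are slower than the UAV. For unrestricted ride lengths we obtain a closed form for every $\Delta$, which is the same for deterministic and randomized algorithms. In one parameter range it improves the published upper bound, by a factor that can approach 2. In another it shows that the published bound cannot hold. We then consider rides of minimum length $\ell$ or of common length $\ell$, where $\ell$ is small compared with the distance worth riding. Here we find the optimal deterministic ratio for every $\Delta$, and show that randomization does not help once $\Delta$ exceeds an explicit multiple of $\ell$. With a positive minimum length and positive initial energy, randomization does help as $\Delta\to0$: notice lowers the deterministic ratio by order $\Delta$ and the randomized ratio by order $\sqrt\Delta$, and we give both leading constants.

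**Keywords:** Ride-hitching · Online algorithm · Advance notice · Randomization.

## 1 Introduction

A delivery drone spends energy in flight much faster than a solar panel can replace it. On a long trip it must therefore rest often, unless passing trucks carry it while it recharges. Since trucks announce their trips only shortly before leaving, the drone faces two questions. It must choose where to wait for an offer, and it must judge whether an offer is worth the loss of later ones. This paper answers both questions in the worst-case model of Li, Li, Duan and Lee [1].

**Related works.** Two lines of research are relevant. *The first line* concerns hitching by UAVs. Li et al. [1] solve the offline problem in quadratic time. For a fixed gap $\Delta$ between announcement and departure, their main result (Theorem 5) states that the $\Delta t$-Adaptive algorithm has competitive ratio at most

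$$\frac{T_0}{D(\Delta/2)},\qquad D(s)=s+\frac{a-Len(s)}{v_0}+\frac{Len(s)}{v}. \tag{1}$$

Here $a$ is the length of the route, $v_0$ and $v$ are the speeds of the UAV and the trucks, and $T_0$ is the travel time without rides. The quantity $Len(s)$ is the distance that must be ridden if the UAV rests for a total time $s$. For flexible gaps they give a deterministic lower bound using rides of unit length (Theorem 3). There is a journal version [2], whose full text we have not consulted, so all comparisons refer to the arXiv text of [1]. We know of no later improvement. Ruan, Duan and Huang [3] optimize hitching when the vehicles are known in advance.

*The second line* concerns irrevocable online selection. Lipton and Tomkins [4] study interval scheduling, where accepting a short interval can block a long one. Advance notice is studied by Luo, Erlebach and Xu [5] for car-sharing and by Borodin, He and Mottu [6] for throughput maximization. These models have no energy constraint.

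We borrow several ideas. The lower bound of [1] already uses a "hook" ride, followed by rides that the offline UAV reaches with an empty battery. We combine this with the blocking idea of [4] and with averaging over inputs, as in Yao's principle [7]. Our acceptance rule is a reservation-price rule of the kind used in online search [8].

Our contributions are as follows. All of them assume that trucks are slower than the UAV. The proofs are in the Appendix.

- For unrestricted ride lengths and $\Delta<T_0$, the optimal deterministic and randomized ratios both equal $T_0/D(W)$. Here $W$ is the rest that the battery forces before time $\Delta$. In this case the optimal policy is to take no ride, so the work lies in the lower bound (Corollary 1).
- The exact value improves (1) when $W>\Delta/2$ and refutes (1) when $W<\Delta/2$. For flexible gaps it strictly raises the lower bound of [1] and extends it to randomized algorithms.
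- For rides of minimum or common length $\ell$ satisfying the smallness condition (4), our algorithm OneRide gives the optimal deterministic ratio for every $\Delta>0$, up to an arbitrarily small error. Above an explicit threshold on $\Delta$ it is exactly optimal, even among randomized algorithms (Theorems 1–3).
- For a positive minimum length satisfying (4) and positive initial energy, we find the sharp behaviour of both ratios as $\Delta\to0$. It separates randomized from deterministic algorithms (Theorem 4).

## 2 Problem Formulation

The UAV starts at position $0$ at time $0$ and must reach position $a$ as early as possible. At each moment it rests, flies in either direction at speed $v_0$, or rides on a truck. It always gains energy at rate $\alpha>0$, and in flight it also spends energy at rate $\beta>\alpha$. Its initial energy satisfies $0\le P_0<(\beta-\alpha)a/v_0$. The energy must stay nonnegative and, as in [1], has no upper limit.

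An input is a finite sequence of rides. A ride $V=(r,t,o,d,u)$ is released at time $r\ge0$, leaves $o$ at time $t$, and travels to $d$ at speed $u$. We require $0\le o<d\le a$ and $0<u\le v$, where $v<v_0$. The UAV accepts or rejects $V$ at time $r$, and it must take an accepted ride from $o$ to $d$. In [1] the letter $v$ denotes the smallest truck speed. We compare results when all trucks have speed $v$, where the two conventions agree.

The gap is *fixed* if $t-r=\Delta$ for all rides, and *flexible* if $t-r\ge\Delta$. The flexible setting of [1] corresponds to $\Delta=0$. Our lower bounds use only rides with gap $\Delta$ and speed $v$, while our upper bounds allow flexible gaps and all speeds up to $v$. Every result therefore holds for each of these variants.

We consider two kinds of input classes.

- In $\mathcal L(\ell)$, with $\ell\ge0$, every ride has length at least $\ell$. The unrestricted problem is $\mathcal L(0)$.
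- In $\mathcal E(\ell)$, with $\ell>0$, every ride has length exactly $\ell$. The lower bound of [1] uses $\mathcal E(1)$.

We choose the unit of time so that $v_0=1$ and write $x^+=\max\{x,0\}$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $c=\alpha/\beta$ | flying distance bought by one unit of charging time |
| $p=P_0/\beta$ | flying distance bought by the initial energy |
| $\gamma=1/v-1$ | time lost per unit distance by riding at speed $v$ instead of flying |
| $T_0=(a-p)/c$ | earliest arrival without rides; $T_0>a$ |
| $\omega(t)=((1-c)t-p)^+$ | least total rest by time $t$ without rides |
| $W=\omega(\Delta)$ | least total rest before any ride can depart |
| $Len(s)=\dfrac{(T_0-a-s)^+}{1/c+\gamma}$ | the riding distance in (1) |
| $q=\ell(1/c+\gamma)$ | the rest that lowers $Len$ by $\ell$ |

The energy constraint now reads

$$\text{distance flown by time } t\ \le\ p+ct\qquad\text{for all }t. \tag{2}$$

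The *delay* of a time-position pair $(t,x)$ is $t-x$. The delay of a ride is that of its start, namely $t-o$. We call $(t,o)$ *reachable* if $o\ge0$ and $t-o\ge\omega(t)$.

**Proposition 1.** *Let $R$ be the distance ridden and $B$ the distance flown backward so far.*

*(a) The delay of the UAV never decreases. A ride increases it by at least $\gamma(d-o)$, with equality at speed $v$.*

*(b) At time $t$ the position is at most $p+ct+R-2B$. In particular, the arrival time is at least $T_0-(R-2B)/c$ for the final values of $R$ and $B$.*

*(c) Without rides, the UAV can be at $o\in[0,a]$ at time $t$ if and only if $(t,o)$ is reachable.*

*(d) If the last ride ends at $d$ at time $e$, the earliest arrival is $\max\{T_0-(R-2B)/c,\ e+a-d\}$.*

Part (d) restates Proposition 1 of [1].

**Competitive Ratio.** An online algorithm knows the parameters and the input class. Let ALG be its arrival time and OPT the offline optimum. The algorithm is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}$ for every input in the class, where the input does not depend on its random choices. We write $\rho_{\rm det}$ and $\rho_{\rm rand}$ for the infimum of such $\rho$ over deterministic and randomized algorithms, respectively.

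## 3 Offline Problem and Its Best-Case Value

We first find how early the UAV can arrive when its first ride has delay $s\ge0$. Put $\Sigma=[0,\infty)$ for $\mathcal L(\ell)$ and $\Sigma=\{0,\ell,2\ell,\dots\}$ for $\mathcal E(\ell)$. Define

$$\Phi(s,R)=\max\Big\{T_0-\frac Rc,\ a+s+\gamma R\Big\},\qquad Z(s)=\min\Big\{T_0,\ \min_{R\in\Sigma}\Phi(s,R)\Big\},\qquad T^*=Z(W). \tag{3}$$

The function $Z$ is continuous and nondecreasing. For $s\le T_0-a$, the two terms of $\Phi$ are equal at $R=Len(s)$. In the class $\mathcal L(\ell)$ this gives $Z(s)=T_0-Len(s)/c=D(s)$ for such $s$. In $\mathcal E(\ell)$ the best $R$ is $Len(s)$ rounded up or down to a multiple of $\ell$.

**Lemma 1.** *If the first ride of a feasible route has release time $r$ and delay $s$, then $s\ge\omega(r+\Delta)\ge W$ and the route arrives no earlier than $Z(s)$. Hence $\mathrm{OPT}\ge T^*$, and taking no ride is $(T_0/T^*)$-competitive.*

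Our results for $\ell>0$ need rides to be short compared with $Len(W)$:

$$Len(W)\ge3\ell\ \text{ in }\mathcal L(\ell),\qquad Len(W)\ge\max\{3,\,1+v/c\}\,\ell\ \text{ in }\mathcal E(\ell). \tag{4}$$

This condition always holds in the unrestricted class. The ratio that corresponds to saving one shortest ride is

$$\rho_1=\frac{T_0-\ell/c}{T^*}.$$

**Lemma 2.** *Under (4), we have $T^*\le T_0-3\ell/c$, $\ \rho_1\ge1$, $\ \rho_1^2\ge T_0/T^*$ and $T_0/Z(W+q)\le\rho_1$.*

The next lemma attains $Z(s)$ by a chain of rides that is useless to a UAV that misses the first one. The offline UAV boards each later ride with too little spare energy to make up for a missed ride.

**Lemma 3.** *Assume (4) and $\ell>0$. Let $(t,o)$ be reachable, with $t\ge\Delta$ and delay $s\le W+q$. Then the class contains a sequence $\mathcal C(t,o)=(C_1,\dots,C_k)$ of rides with speed $v$ and gap $\Delta$ such that:*

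*(a) $C_1$ starts at $(t,o)$ and has length $\ell$.*

*(b) The UAV can take $C_1,\dots,C_k$ in this order and arrive at time $Z(s)$.*

*(c) A UAV that has taken no ride cannot board any $C_i$ with $i\ge2$. Neither can a UAV whose only ride so far has length $\ell$, speed $v$ and delay greater than $s$.*

## 4 Lower Bounds for Online Algorithms

Against a randomized algorithm we release many overlapping hooks, each with slightly less delay than the one before. We stop at a random hook and continue it as a chain. The algorithm is unlikely to have accepted this hook, so it usually takes at most one ride.

**Lemma 4.** *Assume (4) and $\ell>0$. Let $X(\cdot)$ be the random trajectory of a $\rho$-competitive algorithm when no ride is released. If $t\ge\Delta$, $o\ge0$ and $\omega(t)<t-o\le W+q$, then*

$$\rho\,Z(t-o)\ \ge\ T_0-\frac\ell c\,\Pr\big[\,|X(t-\Delta)-o|\le\Delta\,\big].$$

**Theorem 1.** *Under (4), $\rho_{\rm rand}\ge\rho_1$. If also $\Delta=0$, then $\rho_{\rm rand}\ge T_0/T^*$.*

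A short gap creates a second obstacle. To be able to catch the farthest reachable ride released at time $r$, the UAV must already be at or beyond

$$y(r)=\big(r-\omega(r+\Delta)\big)^+.$$

For $b\ge0$, the last time at which $y$ equals $b$ is

$$\tau(b)=\max\Big\{b,\ \frac{b+(1-c)\Delta-p}{c}\Big\}.$$

Note that $\tau(0)=W/c$ and $\omega(\tau(b)+\Delta)=\tau(b)-b$.

A UAV at $b$ must fly back to catch a ride at the origin. This costs energy, and with gap $\Delta$ it is impossible if $b>\Delta$. Accordingly, put $Q(b)=T_0-(\ell-2b)/c$ for $b\le\Delta$ and $Q(b)=\infty$ for $b>\Delta$. Define

$$\rho_2=\sup_{b>0}\ \min\Big\{\frac{T_0}{Z(\tau(b)+\Delta)},\ \frac{Q(b)}{Z(\tau(b)-b)}\Big\},\qquad \rho^*=\max\{\rho_1,\rho_2\}. \tag{5}$$

**Theorem 2.** *Under (4), $\rho_{\rm det}\ge\rho^*$ for every $\Delta\ge0$.*

We call the gap *long* if $\Delta+W/c\ge W+q$. Every gap $\Delta\ge q$ is long. For a long gap, Lemma 2 bounds the first term of the minimum in (5) by $\rho_1$, so $\rho^*=\rho_1$. For $\Delta=0$, letting $b\downarrow0$ gives $\rho^*=T_0/T^*$.

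## 5 Online Algorithms with Matching Analysis

Let $\Delta>0$. Both of our algorithms wait for a ride on a *patrol*, which has a lag $\lambda\ge0$ and a hop length $\eta$ with $0<\eta\le(1-c)\Delta$. Put

$$y_\lambda(r)=\big(r-\max\{\lambda,\ \omega(r+\Delta)\}\big)^+,$$

so that $y_0=y$. For $j=0,1,\dots$, the UAV flies from $j\eta$ to $(j+1)\eta$, setting off at the last time at which $y_\lambda=j\eta$. It rests between hops. Let $X(r)$ be its position under this rule. When its delay reaches $T_0-a$, the patrol ends, and the UAV flies straight to $a$ and rejects all rides.

For a ride $V$ released during the patrol, let $\xi(V)$ be the earliest arrival time if the UAV leaves the patrol, takes $V$, and takes no other ride. Set $\xi(V)=\infty$ if it cannot catch $V$. Proposition 1(d) gives this value in constant time.

**Lemma 5.** *(a) The patrol and the final flight are feasible, and they reach $a$ at time $T_0$. We have $y_\lambda\le X\le y_\lambda+\eta$. If $\lambda=0$, then also $X(r)\le(r-\tau(0))^+$.*

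*(b) Let $V=(r,t,o,d,u)$ have a reachable start, end time $e$, and delay $s$ with $\lambda\le s<T_0-a$. If no ride has been accepted, the UAV is still on patrol at time $r$. If moreover $B=(X(r)-o)^+\le\Delta-\eta$, then*

$$\xi(V)\le\max\{T_0-(\ell-2B)/c,\ e+a-d\}.$$

### 5.1 OneRide Algorithm

The algorithm takes a target ratio $\rho$. It compares each offer with the best arrival time that rides released from now on could allow.

1. Patrol with lag $\lambda=0$.
2. Accept the first ride $V$ that satisfies $\xi(V)\le\min\{T_0,\ \rho Z(\omega(r+\Delta))\}$, where $r$ is its release time.
3. Take this ride, reject all others, and arrive at time $\xi(V)$.

**Theorem 3.** *Assume (4). Then $\rho_{\rm det}=\rho^*$ for every $\Delta\ge0$. More precisely:*

*(a) If $\Delta>0$ and $\rho>\rho^*$, then OneRide is $\rho$-competitive for all sufficiently small $\eta$.*

*(b) If $\Delta>0$ and the gap is long, then OneRide with target $\rho_1$ is $\rho_1$-competitive, and*

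$$\rho_{\rm det}=\rho_{\rm rand}=\frac{T_0-\ell/c}{Z(W)}.$$

*(c) If $\Delta=0$, then $\rho_{\rm det}=\rho_{\rm rand}=T_0/Z(0)$.*

For unrestricted lengths, Lemma 1 and Theorem 1 already match. In the original units they give the following.

**Corollary 1.** *For unrestricted ride lengths and $0\le\Delta<T_0$,*

$$\rho_{\rm det}=\rho_{\rm rand}=\frac{T_0}{W+\dfrac{a-Len(W)}{v_0}+\dfrac{Len(W)}{v}},\qquad W=\frac{\big((\beta-\alpha)\Delta-P_0\big)^+}{\beta}.$$

*For $\Delta\ge T_0$ both ratios equal 1. In each case the ratio is attained by taking no ride.*

We now compare this with (1). Since $D$ is strictly increasing, there are two ranges for $0<\Delta<T_0$, and the two values agree on the boundary between them.

- If $(\beta-2\alpha)\Delta>2P_0$, then $W>\Delta/2$ and the exact ratio is strictly smaller than (1). For example, let $P_0=0$ and $\Delta=\theta T_0$ with $0<\theta<1$. As $\alpha/\beta\to0$, the bound (1) tends to $2/\theta$ and the exact ratio tends to $1/\theta$.
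- If $(\beta-2\alpha)\Delta<2P_0$, then $W<\Delta/2$ and no algorithm achieves (1). The proof in [1] asserts that the offline UAV must rest for at least $\Delta/2$. On the chain $\mathcal C(\Delta,\Delta-W)$, built with a small $\ell>0$, it rests for only $W$.

Table 2 shows that both effects also occur with rides of unit length.

**Table 2.** Ratios for $a=100$, $v_0=1$, $v=0.6$, $c=1/6$ and $p=25$, so that $T_0=450$.

| $\Delta$ | $W$ | Bound (1) | Exact, unrestricted | Exact, unit length |
|---|---|---|---|---|
| 30 | 0 | 3.030 | 3.333 | 3.281 |
| 120 | 75 | 2.381 | 2.222 | 2.187 |
| 240 | 175 | 1.852 | 1.538 | 1.515 |
| 360 | 275 | 1.515 | 1.176 | 1.159 |

For flexible gaps, the deterministic lower bound of [1] is

$$\frac{T_0-1/c}{a+1+\gamma\lceil Len(0)\rceil}.$$

In both $\mathcal L(0)$ and $\mathcal E(1)$ we have $Z(0)\le a+\gamma\lceil Len(0)\rceil$. Under (4), Theorem 3(c) thus replaces this bound by a strictly larger value, which is exact.

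### 5.2 RandomLag Algorithm

With a short gap, one patrol covers only a band of delays of width about $2\Delta$. A random lag covers many bands, each with some probability.

Consider $\mathcal L(\ell)$ with $\ell>0$ and $P_0>0$. For small $\Delta$ we have $W=0$, and

$$Z(s)=T^*+\kappa s\quad\text{for }0\le s\le T_0-a,\qquad\text{where }\kappa=\frac1{1+c\gamma}.$$

Let $\rho_0=T_0/Z(0)$. Fix $\theta\in(0,1)$ and set

$$\delta=2\theta\sqrt{\frac{\rho_0\kappa\ell\Delta}{c}},\qquad \rho=\frac{T_0-\delta}{T^*},\qquad \eta=\frac{\Delta^2}{a},\qquad h=2(\Delta-\eta),\qquad g=\frac{\ell-2\Delta}{c}.$$

For $j=0,1,\dots$, RandomLag chooses the lag $jh$ with probability $\pi_j=(\delta-\rho\kappa jh)^+/g$. It patrols with this lag and takes only the first ride with $\xi(V)\le T_0-g$. With the remaining probability it takes no ride and arrives at time $T_0$.

**Theorem 4.** *Consider $\mathcal L(\ell)$ with $\ell>0$, $P_0>0$ and $Len(0)\ge3\ell$. Let $\Delta\downarrow0$ with all other parameters fixed. Then*

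$$\rho_{\rm det}=\frac{T_0}{Z(0)+2\kappa\Delta}\ \text{ for all small }\Delta,\qquad \rho_{\rm rand}=\frac{T_0-(2+o(1))\sqrt{\rho_0\kappa\ell\Delta/c}}{Z(0)}.$$

## 6 Concluding Remarks

For trucks slower than the UAV and unrestricted ride lengths, we have determined the optimal deterministic and randomized ratios for every gap. Under (4), we have also determined the deterministic ratio for a minimum or common ride length. In all these cases, an algorithm that takes at most one ride suffices.

Two cases remain open. For $\ell>0$ and a positive gap that is not long, we do not know $\rho_{\rm rand}$ exactly. Under (4) it lies between $\rho_1$ and $\rho^*$, and Theorem 4 gives its asymptotics in one setting. We have also not treated ride lengths so large that (4) fails.

## Appendix

### A Proofs of Proposition 1 and Lemmas 1 and 2

*Proof of Proposition 1.* The UAV never moves faster than 1, and a ride adds $(d-o)(1/u-1)$ to its delay. This gives (a). A UAV at position $x$ has flown a distance $x-R+2B$, so (2) gives (b).

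Energy falls during flight and rises otherwise. Hence a rest followed by a straight flight is feasible exactly when (2) holds at the end of the flight. For (c), the resulting conditions are $o\le t$ and $o\le p+ct$, which together say $t-o\ge\omega(t)$. For (d), arrival at time $T$ is possible exactly when $T\ge e+a-d$ and $a-R+2B\le p+cT$. ∎

*Proof of Lemma 1.* The first ride has a reachable start $(t,o)$ with $t\ge r+\Delta$, so $s\ge\omega(r+\Delta)\ge W$. Let $R\in\Sigma$ be the total distance ridden. The arrival time is at least $a+s+\gamma R$ by Proposition 1(a), and at least $T_0-R/c$ by Proposition 1(b). It is therefore at least $Z(s)\ge T^*$. A route without rides takes time at least $T_0\ge T^*$. ∎

*Proof of Lemma 2.* All claims are immediate for $\ell=0$, so let $\ell>0$. Since $3\ell\le Len(W)$, we have $T^*\le\Phi(W,3\ell)=T_0-3\ell/c$. Thus $\rho_1\ge1$. Also

$$(T_0-\ell/c)^2\ge T_0(T_0-2\ell/c)\ge T_0T^*,$$

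which gives $\rho_1^2\ge T_0/T^*$.

For $R\in\Sigma$ we have $R+\ell\in\Sigma$, and so

$$\Phi(W+q,R)=\Phi(W,R+\ell)+\ell/c\ge T^*+\ell/c.$$

As $T_0\ge T^*+\ell/c$ too, it follows that $Z(W+q)\ge T^*+\ell/c$. The last claim now follows from

$$(T_0-\ell/c)(T^*+\ell/c)-T_0T^*=(\ell/c)(T_0-T^*-\ell/c)\ge0.\qquad∎$$

### B Proof of Lemma 3

Let $L=Len(s)$. Since $s\le W+q$, we have $L\ge Len(W)-\ell\ge2\ell$. In $\mathcal E(\ell)$ we also have $L\ge v\ell/c$.

Let $R$ minimize $\Phi(s,\cdot)$ over $\Sigma$. This function strictly decreases up to $L$ and strictly increases afterwards. Hence $|R-L|<\ell$ and $R\ge2\ell$, and in $\mathcal L(\ell)$ we have $R=L$. Since $\Phi(s,R)\le\Phi(s,0)=T_0$, we get $Z(s)=\Phi(s,R)$.

In $\mathcal L(\ell)$ we use two rides, of lengths $\ell$ and $R-\ell$. In $\mathcal E(\ell)$ we use $R/\ell$ rides of length $\ell$. Let $G_i$ be the total length of the rides before $C_i$. Then $G_1=0$, $G_2=\ell$, and $G_i\le R-\ell<L$ for all $i$.

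To place the rides, define the increasing function

$$\varphi(G)=\frac{p+cs+cG/v}{1-c}.$$

Reachability gives $o\le p+c(o+s)$, that is, $o\le\varphi(0)$. The definition of $L$ gives $L(1-c+c/v)=(1-c)a-p-cs$, that is, $\varphi(L)=a-L$. Therefore

$$o\le\varphi(0)=a-L-\frac{cL}{v(1-c)}\le a-R.$$

The last step uses $R=L$ in $\mathcal L(\ell)$. In $\mathcal E(\ell)$ it uses $cL/v\ge\ell>R-L$.

Put $F_1=o$ and $F_i=\min\{\varphi(G_i),\,a-R\}$ for $i\ge2$. Then $F_1\le F_2\le\dots\le F_k\le a-R$. Let $C_i$ start at

$$o_i=F_i+G_i\qquad\text{at time}\qquad t_i=s+F_i+G_i/v,$$

and release it at time $t_i-\Delta\ge0$. All rides lie in $[0,a]$, and (a) holds.

For (b), the UAV rests for time $s$, flies to $o$, and takes $C_1$. Between $C_i$ and $C_{i+1}$ it flies forward a distance $F_{i+1}-F_i$, which exactly fills the time available. On boarding $C_i$ it has flown $F_i$, and

$$p+ct_i-F_i=(1-c)\big(\varphi(G_i)-F_i\big)\ge0. \tag{6}$$

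So the route is feasible. Its delay after $C_k$ is $s+\gamma R$. By Proposition 1(d), it arrives at time $\Phi(s,R)=Z(s)$.

For (c), let $i\ge2$. Then

$$\varphi(G_i)-F_i\le\big(\varphi(L)-a+R\big)^+=(R-L)^+<\ell.$$

With (6) this gives $o_i-p-ct_i>G_i-\ell$. By Proposition 1(b), a UAV that boards $C_i$ must already have ridden more than $G_i-\ell$. Thus $C_2$ requires some earlier ride, and $C_i$ with $i\ge3$ requires a ridden distance greater than $\ell$.

Finally, $C_2$ has delay $s+\gamma\ell$. After a ride of length $\ell$, speed $v$ and delay greater than $s$, the delay of the UAV exceeds this value. By Proposition 1(a), it cannot board $C_2$. ∎

### C Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* Let $s=t-o$. Fix an integer $K\ge2$ and $0<\varepsilon<\min\{\ell/v,\ (s-\omega(t))/2\}$. For $1\le j\le K$ put

$$t^j=t+j\varepsilon/K,\qquad o^j=o+2j\varepsilon/K.$$

The delays $s-j\varepsilon/K$ of these pairs strictly decrease with $j$. Each pair is reachable, because $s-\varepsilon>\omega(t)+\varepsilon\ge\omega(t^j)$.

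Let the hook $H_j$ be the first ride of $\mathcal C(t^j,o^j)$. Any two hooks overlap in time, so at most one can be accepted. Let the input $I_j$ consist of $H_1,\dots,H_{j-1}$ followed by $\mathcal C(t^j,o^j)$. By Lemma 3(b), $\mathrm{OPT}(I_j)\le Z(s)$.

Fix the random choices of the algorithm. The inputs $I_j$ and $I_K$ agree up to and including the release of $H_j$. Since at most one hook is accepted on $I_K$, there is at most one $j$ for which $H_j$ is accepted on $I_j$.

For every other $j$, on $I_j$ the algorithm takes either no hook or one hook of larger delay than $H_j$. By Lemma 3(c) it takes no other ride, so it arrives no earlier than $T_0-\ell/c$.

Nothing is released up to time $t-\Delta$, so the UAV is then at $X(t-\Delta)$. If $|X(t-\Delta)-o|>\Delta+3\varepsilon$, every hook starts more than $\Delta+\varepsilon$ away and departs within time $\Delta+\varepsilon$. In that case the UAV takes no ride and arrives no earlier than $T_0$.

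Averaging over $j$ and over the random choices gives

$$\rho Z(s)\ge\Big(1-\frac1K\Big)\Big(T_0-\frac\ell c\Pr\big[\,|X(t-\Delta)-o|\le\Delta+3\varepsilon\,\big]\Big).$$

Now let $\varepsilon\downarrow0$ and $K\to\infty$. ∎

*Proof of Theorem 1.* First let $\ell>0$. For $t$ slightly larger than $\Delta$, the interval $(\omega(t),\min\{t,W+q\})$ is nonempty. For $s$ in this interval, Lemma 4 with $o=t-s$ gives $\rho Z(s)\ge T_0-\ell/c$. Letting $s\downarrow\omega(t)$ and then $t\downarrow\Delta$ yields $\rho\ge\rho_1$.

If $\Delta=0$, the probability in Lemma 4 is $\Pr[X(t)=o]$, which vanishes for all but countably many $o$. Avoiding these values in the same limit yields $\rho\ge T_0/T^*$.

Now let $\ell=0$. If $Len(W)=0$, then $T^*=T_0$ and there is nothing to prove. Otherwise $\mathcal L(\ell')\subset\mathcal L(0)$ satisfies (4) for small $\ell'>0$ and has the same function $Z$. Apply the bound to this class and let $\ell'\downarrow0$. ∎

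### D Proof of Theorem 2

By Theorem 1, it suffices to consider a value $b>0$ for which the minimum in (5) exceeds $\rho_1$, and to force a ratio at least this minimum. Put $r=\tau(b)$. Lemma 2 gives $r+\Delta<W+q$. Since $\Delta\ge W$, this implies $\ell>0$. So Lemma 3 applies to all chains below, whose starts have delay at most $r+\Delta$.

Release nothing before time $r$, and let $x$ be the position of the UAV at time $r$.

**Case 1.** $x<b$. Release $\mathcal C(r+\Delta,b+\Delta)$. Its start is reachable, with delay $r-b=\omega(r+\Delta)$. The UAV is more than $\Delta$ away from the first ride, so by Lemma 3(c) it takes no ride. The ratio is at least $T_0/Z(r-b)\ge T_0/Z(r+\Delta)$.

**Case 2.** $x\ge b$. Release the first ride $H$ of $\mathcal C(r+\Delta,0)$.

**Case 2.1.** The algorithm rejects $H$. Release the rest of this chain. The UAV takes no ride, and the ratio is at least $T_0/Z(r+\Delta)$.

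**Case 2.2.** The algorithm accepts $H$. Then $b\le x\le\Delta$, and the UAV flies at least $b$ backward. Choose $0<\varepsilon<\min\{\ell/v,b\}$ and put $t'=r+\Delta+\varepsilon$. Release $\mathcal C(t',t'-\omega(t'))$ and nothing else.

The first ride of this chain overlaps $H$ in time. Its delay is $\omega(t')\le r-b+\varepsilon$, which is smaller than the delay $r+\Delta$ of $H$. By Lemma 3(c), the UAV takes only $H$. By Proposition 1(b), it arrives no earlier than $Q(b)$. The ratio is at least $Q(b)/Z(r-b+\varepsilon)$, and we let $\varepsilon\downarrow0$. ∎

### E Proof of Lemma 5

(a) The function $y_\lambda$ is 1-Lipschitz. It is zero up to some time and strictly increasing afterwards. Hence each hop ends before or when the next begins, and $y_\lambda\le X\le y_\lambda+\eta$. For $\lambda=0$ the first hop starts at time $\tau(0)$, so $X(r)\le(r-\tau(0))^+$.

If $X(r)>0$, then $y_\lambda(r)>0$, and so

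$$X(r)\le r-\omega(r+\Delta)+\eta\le p+cr-(1-c)\Delta+\eta. \tag{7}$$

Since $\eta\le(1-c)\Delta$, the patrol satisfies (2). Its delay is therefore at least $(1-c)r-p$, and it reaches $T_0-a$ by time $T_0$. Until then $X(r)\le p+cT_0=a$. The final flight keeps the delay constant, so it ends at time $T_0$. It is feasible because $a=p+cT_0$.

(b) Reachability gives $s\ge\omega(t)\ge\omega(r+\Delta)$. Thus

$$r-X(r)\le\max\{\lambda,\omega(r+\Delta)\}\le s<T_0-a,$$

so the patrol has not ended.

If $o\ge X(r)$, the same inequality gives $o-X(r)\le t-r$. The UAV can then reach $o$ at time $t$, having flown $o\le p+ct$ in total.

If $o<X(r)$, it has enough time because $B\le\Delta\le t-r$. By (7), its total flight is

$$X(r)+B\le p+cr-(1-c)\Delta+\Delta\le p+ct.$$

In both cases it can catch $V$. Proposition 1(d) and $d-o\ge\ell$ give the bound on $\xi(V)$. ∎

### F Proof of Theorem 3

The lower bounds are Theorems 1 and 2, and the upper bound in (c) is Lemma 1. It remains to analyse OneRide.

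In (a) we first choose $\eta$. Letting $b\downarrow\Delta$ in (5) gives $T_0/Z(\tau(\Delta)+\Delta)\le\rho^*<\rho$. By continuity, every sufficiently small $\eta<\Delta/2$ satisfies

$$\frac{T_0}{Z(\tau(\Delta-2\eta)+\Delta)}\le\rho,\qquad \frac{2\eta}{c}\le(\rho-\rho^*)T^*. \tag{8}$$

In (b) we take $\rho=\rho_1$ and any admissible $\eta$.

The algorithm always arrives by time $T_0$, so we may assume $\mathrm{OPT}<T_0/\rho$. Then the optimal route takes a ride. Let $V=(r,t,o,d,u)$ be its first ride, with delay $s$ and end time $e$. Write $M=Z(\omega(r+\Delta))$. Lemma 1 gives

$$T^*\le M\le Z(s)\le\mathrm{OPT}<T_0/\rho. \tag{9}$$

Also $s\le\mathrm{OPT}-a<T_0-a$. By (9), the acceptance threshold at time $r$ equals $\rho M$.

We claim that $\xi(V)\le\rho M$ if no ride has been accepted before $V$. The claim implies that the algorithm accepts $V$ or an earlier ride. As the threshold is nondecreasing in time, this gives $\mathrm{ALG}\le\rho M\le\rho\,\mathrm{OPT}$.

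To prove the claim, note first that $\rho^2\ge T_0/T^*$ by Lemma 2. Hence

$$e+a-d\le\mathrm{OPT}<T_0/\rho\le\rho T^*\le\rho M.$$

By Lemma 5(b), it now suffices to show that $B=(X(r)-o)^+$ satisfies

$$B\le\Delta-\eta\qquad\text{and}\qquad T_0-(\ell-2B)/c\le\rho M. \tag{10}$$

Put $r'=\min\{r,\,s-\Delta\}$. Since $o\ge0$ and $o=t-s\ge r+\Delta-s$, we have $o\ge r-r'\ge0$.

**Case 1.** $r'\le\tau(0)$. Then $X(r)\le(r-\tau(0))^+\le r-r'\le o$, so $B=0$. Condition (10) follows from $T_0-\ell/c=\rho_1T^*\le\rho M$.

This is the only case that occurs in (b). There, (9) and Lemma 2 give $Z(s)<Z(W+q)$. Hence $s<W+q\le\Delta+\tau(0)$.

**Case 2.** $r'>\tau(0)$, so we are in (a). Let $b=y(r')>0$, so that $r'=\tau(b)$. Since $y$ is 1-Lipschitz,

$$X(r)-o\le y(r)+\eta-(r-r')\le b+\eta.$$

From $\tau(b)+\Delta\le s$ and (9) we get

$$\frac{T_0}{Z(\tau(b)+\Delta)}>\rho>\rho^*.$$

Together with the first part of (8), this gives $b<\Delta-2\eta$, so $B\le\Delta-\eta$. Together with (5), it gives

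$$Q(b)\le\rho^*Z(\tau(b)-b)=\rho^*Z(\omega(r'+\Delta))\le\rho^*M.$$

The second part of (8) now yields

$$T_0-(\ell-2B)/c\le Q(b)+2\eta/c\le\rho M.$$

This proves (10). ∎

### G Proof of Theorem 4

For small $\Delta$ we have $W=0$, so $T^*=Z(0)$ and (4) holds.

**The deterministic ratio.** Since $p>0$, for small $\Delta$ we have $\tau(b)=b$ on $[0,2\Delta]$. The supremum in (5) over $b>\Delta$ is therefore $T_0/Z(2\Delta)$, which tends to $\rho_0$. The terms with $b\le\Delta$, and also $\rho_1$, are at most $(T_0-(\ell-2\Delta)/c)/T^*$. The limit of this expression is smaller than $\rho_0$. By Theorem 3, $\rho_{\rm det}=T_0/Z(2\Delta)$ for all small $\Delta$.

**The randomized lower bound.** Consider a $\rho'$-competitive algorithm, where we may assume $\rho'\le\rho_0$. Put

$$t=\frac p{1-c},\qquad \sigma=2\sqrt{\frac{\ell\Delta}{c\rho_0\kappa}}.$$

Then $\omega(t)=0$. For small $\Delta$ we have $t\ge\Delta$ and $\sigma\le\min\{t,q,T_0-a\}$. For $0<s\le\sigma$, Lemma 4 gives

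$$\rho'(T^*+\kappa s)\ge T_0-\frac\ell c\Pr\big[\,|X(t-\Delta)-t+s|\le\Delta\,\big].$$

For each value of $X(t-\Delta)$, the event holds on a set of $s$ of measure at most $2\Delta$. Averaging over $s\in(0,\sigma]$ gives

$$\rho'T^*\ge T_0-\frac{\rho_0\kappa\sigma}{2}-\frac{2\ell\Delta}{c\sigma}=T_0-2\sqrt{\frac{\rho_0\kappa\ell\Delta}{c}}.$$

**The randomized upper bound.** We use the parameters of RandomLag. Comparing a decreasing sum with an integral gives

$$\sum_{j\ge0}\pi_j\le\frac1g\Big(\delta+\frac{\delta^2}{2\rho\kappa h}\Big)\longrightarrow\theta^2<1\qquad(\Delta\downarrow0).$$

So the algorithm is well defined for small $\Delta$. It always arrives by time $T_0$, and we may assume $\mathrm{OPT}<T_0/\rho$. Since $T_0/\rho\to T^*\le T_0-3\ell/c$, we have $\mathrm{OPT}\le T_0-g$ for small $\Delta$, uniformly over such inputs.

Let $V=(r,t,o,d,u)$ be the first ride of the optimal route, with delay $s<T_0-a$. Put $j=\lfloor s/h\rfloor$ and suppose that the lag is $jh$. If $X(r)>0$, then $X(r)\le r-jh+\eta$. Since $o\ge r+\Delta-s$, this gives

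$$X(r)-o\le s-jh-\Delta+\eta<h-\Delta+\eta=\Delta-\eta.$$

Thus $B\le\Delta-\eta$, which also holds when $X(r)=0$. By Lemma 5(b), either an earlier ride has been accepted or $\xi(V)\le\max\{T_0-g,\mathrm{OPT}\}=T_0-g$. In both cases the UAV arrives by time $T_0-g$. Therefore

$$\mathbb E[\mathrm{ALG}]\le T_0-\pi_jg\le T_0-\delta+\rho\kappa s=\rho Z(s)\le\rho\,\mathrm{OPT}.$$

For every fixed $\theta<1$ and all sufficiently small $\Delta$, we conclude that

$$\rho_{\rm rand}\,T^*\le T_0-2\theta\sqrt{\rho_0\kappa\ell\Delta/c}.$$

Together with the lower bound, this proves the theorem. ∎
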